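# SCORE Allocations for Pareto Sets of Any Size: Sharp Average Error in Bounded, Separated Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective ranking and selection (R&S), the SCORE law samples each non-Pareto system in inverse proportion to its score, a rate-function distance from the Pareto frontier. Feldman and Hunter derived this law as a limit of the optimal allocation for two normal objectives and a fixed Pareto set. We remove every restriction on the size of the Pareto set. Suppose there are $d$ objectives and $m$ non-Pareto systems, the means are bounded, the rate functions have quadratic bounds near the means, and the scores are bounded away from zero. Then the average error of the SCORE law is $O(m^{-2/(d+3)})$, uniformly over all Pareto sets. This exponent is best possible for every $d\ge2$; for two objectives it is $2/5$. Under the same assumptions, an allocation built from the scores has relative optimality gap $O(m^{-2/(d+3)})$. Under an additional nondegeneracy assumption, we give a necessary and sufficient geometric condition for all Pareto allocations to become infinitely larger than all non-Pareto allocations, in which case the law holds for every system. Finally, for systems drawn independently from a compact continuous family with the same mean and rate-function bounds, the law holds almost surely for every pair of dominated systems, with no lower bound on the scores.

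**Additional Key Words and Phrases:** multi-objective simulation optimization, ranking and selection, large deviations

## 1 INTRODUCTION

A multi-objective R&S procedure divides a simulation budget among finitely many systems and reports those whose sample means are non-dominated. The probability of reporting the wrong set decays exponentially in the budget. The allocation with the fastest decay solves a bi-level problem that becomes expensive as the number of systems grows.

The SCORE (Sampling Criteria for Optimization using Rate Estimators) framework replaces most of this problem by a formula. Let $\alpha_j^*$ be the optimal proportion for non-Pareto system $j$, and let $\mathbb S_j$ be its score. The main theorem of Feldman and Hunter [2018, Theorem 4.9] states that, as non-Pareto systems are added,

$$\frac{\alpha_j^*\,\mathbb S_j}{\alpha_{j'}^*\,\mathbb S_{j'}}\longrightarrow 1 . \tag{1}$$

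We call (1) the *SCORE law*. Their theorem assumes two normal objectives, bounded and separated means, and a fixed Pareto set. Its Assumption 9 also prescribes the behavior of the dual variables of the allocation problem. The authors leave open how a meaningful limit could be obtained when the Pareto set grows, as it typically does when a design space is sampled more finely.

### 1.1 Questions Answered

Our first question is, *how fast may the Pareto set grow before the SCORE law breaks down?* On average over the non-Pareto systems, it may grow at any rate. With bounded means, quadratic bounds on the rate functions, and scores bounded away from zero, at most $C\delta^{-(d+3)/2}$ systems have relative error $\delta$ or more, and the average error is at most $Cm^{-2/(d+3)}$ (Theorem 4.2). The constant $C$ does not depend on the number of systems of either kind. The exponent cannot be improved (Theorem 4.5).

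The reason involves both types of error. Misclassification by inclusion (MCI) occurs when a non-Pareto system appears undominated by the Pareto systems. Misclassification by exclusion (MCE) occurs when one Pareto system appears to dominate another. Only lightly sampled Pareto systems can distort the SCORE law. Controlling MCE forces these systems to be far apart, so there are few of them, however large the Pareto set is. The earlier proof discards the MCE constraints. We show that they cannot be discarded once the number of Pareto systems exceeds a constant multiple of $m^{(d-1)/(d+3)}$ (Proposition 4.4).

Next, *how should the Pareto systems be sampled?* Under the same assumptions, it suffices to solve a problem containing only the MCE constraints and then impose a common floor. The relative optimality gap is $O(m^{-2/(d+3)})$ (Theorem 4.3).

Finally, *when are there no exceptional systems?* Under a nondegeneracy assumption implied by those of Feldman and Hunter, Theorem 5.2 replaces their condition on dual variables with a geometric one. That condition is sufficient for the law to hold uniformly. It is also necessary if every Pareto system has a direct competitor. Theorem 5.3 treats randomly generated systems and needs neither nondegeneracy nor separation.

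### 1.2 Other Relevant Work

The large deviations formulation is due to Glynn and Juneja [2004]. Pasupathy et al. [2015] develop SCORE for one objective with stochastic constraints, using quadratic bounds on the rate functions. Feldman and Hunter [2018] conjecture that such bounds suffice for two objectives. Applegate et al. [2020] characterize the optimal allocation for three or more objectives and construct the MO-SCORE approximation. Li et al. [2018] also study the multi-objective problem through large deviations, and Crépon et al. [2024] give algorithms for the inner problems of its Gaussian bandit counterpart. We know of no earlier error bound for the SCORE law that is uniform over Pareto sets.

Several of our tools are known. Proposition 3.1 is a version of the decomposition of misclassification used by Feldman and Hunter [2018], Applegate et al. [2020], and Crépon et al. [2024]. Lemma 3.3 is an inequality form of the Glynn–Juneja balance condition, which appears in Feldman and Hunter [2018] as equation (6). The isolation defined in §3 is a Euclidean analogue of a gap used by Auer et al. [2016].

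*Remark 1.* All results concern static allocations with known rate functions. They do not give decay rates for sequential procedures that estimate these allocations; see Li and Wan [2026] on this distinction.

## 2 PROBLEM SETTING AND FORMULATION

We state the problem, fix notation, and list the assumptions. Proofs are in the appendices.

### 2.1 Problem Statement

Each system $k$ in a finite set $\mathcal S$ has a mean $\mu_k\in\mathbb R^d$, and all objectives are minimized. A vector $x$ dominates $y$ if $x\le y$ and $x\ne y$. Let $\mathcal P$ be the set of systems with non-dominated means. Put $p=|\mathcal P|$ and $m=|\mathcal P^c|\ge1$.

Given a budget $n$ and proportions $\alpha$, we simulate system $k$ a total of $\lceil n\alpha_k\rceil$ times. A misclassification (MC) occurs if the systems with non-dominated sample means do not form the set $\mathcal P$. We seek the $\alpha$ that maximizes the decay rate of $\mathbf P\{\mathrm{MC}\}$.

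### 2.2 Terminology and Notational Conventions

Vector inequalities and positive parts are coordinatewise, and $x<y$ means strict inequality in every coordinate. We write $|x|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The indices $i,i'$ denote Pareto systems and $j,j'$ denote non-Pareto systems. Let $\mathcal B$ be the smallest axis-parallel box containing all means, and let $\underline\mu$ be its lower corner.

Let $I_k$ be the Cramér rate function of system $k$. It is convex and lower semicontinuous, with $I_k(\mu_k)=0$. The *non-dominated region* and the *score* of $j$ are

$$\mathcal N:=\{x:\ \mu_i<x\text{ for no }i\in\mathcal P\},\qquad \mathbb S_j:=\inf_{x\in\mathcal N}I_j(x).$$

For $d=2$, write the Pareto means as $(g_i,h_i)$ with $g_1<\dots<g_p$, and set $h_0=g_{p+1}=\infty$. Then $\mathcal N$ is the union of the quadrants below the *phantom Pareto systems* $(g_{\ell+1},h_\ell)$, $0\le\ell\le p$. Thus our score is that of Feldman and Hunter.

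### 2.3 Assumptions

**Assumption 1.** *All replications are independent. Those of one system are identically distributed, with a moment generating function that is finite near the origin. The Pareto means are distinct, and no non-Pareto mean lies in $\mathcal N$.*

**Assumption 2.** *There are constants $0<a\le b$ and $0<\eta\le D$ such that $\operatorname{diam}\mathcal B\le D$ and, for every $k$ and every $x$ within distance $\eta$ of $\mathcal B$,*

$$\frac{|x-\mu_k|^2}{2b}\le I_k(x)\le\frac{|x-\mu_k|^2}{2a}.$$

For normal systems whose covariance eigenvalues lie in $[a,b]$, these bounds hold everywhere and we may take $\eta=D$. Assumption 2 also covers independent Bernoulli, Poisson, or exponential objectives whose means stay in a compact subset of the open parameter range. Because $\underline\mu\in\mathcal N$, we have $0<\mathbb S_j\le\bar{\mathbb S}:=D^2/(2a)$.

Assumptions 1 and 2 are in force throughout. The next one is used only where stated.

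**Assumption 3.** *There is $s>0$ such that $\mathbb S_j\ge s$ for all $j\in\mathcal P^c$.*

Assumptions 2 and 5–7 of Feldman and Hunter imply these three assumptions in their normal model. We place no lower bound on distances between Pareto systems.

The letters $C$ and $c$ denote positive constants that depend only on $d,a,b,\eta,D$, and $s$, and that may change between occurrences. We set

$$\Gamma:=\frac{4bD^2}{a\eta^2}\ge4,\qquad \psi(e):=\min(e,e^2),\qquad \delta_m:=m^{-2/(d+3)}.$$

## 3 CHARACTERIZATION OF THE OPTIMAL ALLOCATION

For nonnegative weights $w$, define the MCE and MCI rates

$$R_{ii'}(w):=\inf\{w_iI_i(x_i)+w_{i'}I_{i'}(x_{i'}):\ x_{i'}\le x_i\},\qquad i\ne i',$$

$$R_j(w):=\inf\Big\{w_jI_j(x_j)+\sum_{i\in\mathcal P}w_iI_i(x_i):\ x_i<x_j\text{ for no }i\in\mathcal P\Big\}.$$

The infima run over points at which the rate functions are finite. We call such a point *feasible* if it meets the displayed constraint, and we call the weighted sum its *cost*. Let $z(w)$ be the smallest of all these rates. It is nondecreasing and positively homogeneous in $w$.

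**Proposition 3.1.** *For positive proportions $\alpha$, the infima are attained and $-\lim_{n\to\infty} n^{-1}\log\mathbf P\{\mathrm{MC}\}=z(\alpha)>0$. The maximum $z^*$ of $z$ over the simplex is attained, and every maximizer is positive.*

Fix any maximizer $\alpha^*$. By homogeneity, $w^*:=\alpha^*/z^*$ solves

$$\text{Problem }Q:\qquad\text{minimize }\sum_{k\in\mathcal S}w_k\quad\text{s.t.}\quad R_{ii'}(w)\ge1\ \text{ for all } i\ne i',\qquad R_j(w)\ge1\ \text{ for all } j,$$

whose optimal value is $1/z^*$. We measure the error of the SCORE law by

$$e_j:=w_j^*\mathbb S_j-1,\qquad \mathcal E:=\frac1{m^2}\sum_{j,j'\in\mathcal P^c}\Big|\log\frac{\alpha_j^*\mathbb S_j}{\alpha_{j'}^*\mathbb S_{j'}}\Big|.$$

The ratio in (1) equals $(1+e_j)/(1+e_{j'})$.

Define the *isolation* of Pareto system $i$ and the corresponding counting function by

$$\Delta_i:=\min_{i'\ne i}\min\{|(\mu_i-\mu_{i'})^+|,\ |(\mu_{i'}-\mu_i)^+|\},\qquad N(\varrho):=|\{i:\Delta_i\ge\varrho\}|,$$

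with $\Delta_i=\infty$ if $p=1$.

**Lemma 3.2.**

1. *For every $j$, $R_j(w^*)=1$ and $e_j\ge0$.*
2. *If $w$ satisfies the MCE constraints, then $w_i\ge2a/\Delta_i^2$ for every $i$.*
3. *For every $\varrho>0$, $N(\varrho)\le(1+D/\varrho)^{d-1}$.*

Together, Parts (2) and (3) limit the number of lightly sampled Pareto systems. The next lemma limits the total effect of any set of Pareto systems on the non-Pareto systems.

**Lemma 3.3.** *Let $\mathcal L\subseteq\mathcal P$ and $\beta_j\ge0$. Suppose that, for every $j$, every minimizer $x$ for $R_j(w^*)$ satisfies $\sum_{i\in\mathcal L}I_i(x_i)\ge\beta_jI_j(x_j)$. Then $\sum_j\beta_j\le|\mathcal L|$.*

## 4 APPROXIMATION TO THE OPTIMAL ALLOCATION FOR ANY PARETO SET

We bound the error of the SCORE law, construct a nearly optimal allocation, and then show that the error bound is sharp.

### 4.1 Preliminaries

The score treats the Pareto means as known. We therefore need the price of returning some Pareto systems to their means while preserving an MCI event. For $x$ feasible for $R_j$ and $\mathcal H\subseteq\mathcal P$, write

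$$A:=I_j(x_j),\qquad B_{\mathcal H}:=\sum_{i\in\mathcal H}I_i(x_i),\qquad B:=B_{\mathcal P}.$$

**Lemma 4.1.**

1. *There is a feasible $x'$ with $x_i'=\mu_i$ for $i\in\mathcal H$, with $x_i'\in\{x_i,\mu_i\}$ for all other $i$, and with $I_j(x_j')\le A+\Gamma(\sqrt{AB_{\mathcal H}}+B_{\mathcal H})$. In particular,*
$$\mathbb S_j\le A+\Gamma(\sqrt{AB}+B).\tag{2}$$
2. *If $w_i\ge M>0$ for all $i\in\mathcal P$, then $R_j(w)\ge w_j\mathbb S_j/(1+\Gamma^2w_j/M)$.*

### 4.2 Allocation to Non-Pareto Systems

We can now state the main result.

**Theorem 4.2.** *Under Assumptions 1 and 2, for every $s>0$ and $\delta\in(0,1]$,*

$$\sum_{j:\ \mathbb S_j\ge s,\ e_j\ge\delta}\psi(e_j)\ \le\ 8\Gamma^2N\Big(\frac{\sqrt{as\delta}}{4\Gamma}\Big)\ \le\ 8\Gamma^2\Big(1+\frac{4\Gamma D}{\sqrt{as\delta}}\Big)^{d-1}.\tag{3}$$

*Hence at most $C\delta^{-(d+3)/2}$ systems have $\mathbb S_j\ge s$ and $e_j\ge\delta$. If Assumption 3 also holds, then for every Pareto set,*

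$$\mathcal E\le\frac2m\sum_{j\in\mathcal P^c}e_j\le C\,m^{-2/(d+3)}.\tag{4}$$

Neither $p$ nor $m$ appears on the right of (3). The theorem therefore applies even when Pareto systems far outnumber the others. Taking $\delta=1$ in (3) also gives

$$1/\bar{\mathbb S}\le w_j^*\le C\qquad\text{whenever }\mathbb S_j\ge s.\tag{5}$$

### 4.3 Allocation to Pareto Systems

Let $w^{\mathrm E}$ minimize $\sum_{i\in\mathcal P}w_i$ subject only to the MCE constraints, with $w^{\mathrm E}=0$ if $p=1$. This problem does not involve the non-Pareto systems. Let $T_{\mathrm E}$ be its optimal value, and put $T_{\mathrm I}:=\sum_j1/\mathbb S_j$. Define proportions $\alpha^{\mathbb S}$ by normalizing the weights

$$w_j^{\mathbb S}:=1/\mathbb S_j,\qquad w_i^{\mathbb S}:=\max\{w_i^{\mathrm E},\ 1/\delta_m\}.$$

**Theorem 4.3.** *Under Assumptions 1–3, for every Pareto set,*

$$T_{\mathrm I}+T_{\mathrm E}\ \le\ \frac1{z^*}\ \le\ \frac1{z(\alpha^{\mathbb S})}\ \le\ (1+C\delta_m)(T_{\mathrm I}+T_{\mathrm E}).$$

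*In particular, $z(\alpha^{\mathbb S})\ge z^*/(1+C\delta_m)$.*

Thus Problem $Q$ separates, up to a factor $1+C\delta_m$, into the SCORE law and a problem on the Pareto set alone. For a fixed Pareto set, Feldman and Hunter [2018, Theorem 4.12] show under their assumptions that the MCE constraints can eventually be dropped. That conclusion fails for large Pareto sets.

**Proposition 4.4.** *Under Assumptions 1–3, if $\alpha^*$ also maximizes $\min_jR_j$ over the simplex, then $p\le Cm^{(d-1)/(d+3)}$.*

With two objectives, the MCE constraints therefore matter as soon as $p$ exceeds a constant multiple of $m^{1/5}$, although (4) continues to hold.

### 4.4 Sharpness of the Exponent

**Theorem 4.5.** *For each $d\ge2$ there are positive constants $D$ and $c$, depending only on $d$, with the following property. For every sufficiently large $m$, there is a normal problem with identity covariances and $m$ non-Pareto systems that satisfies Assumptions 1–3 with $a=b=1$, $\eta=D$, and $s=1/(2d)$, and for which*

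$$\mathcal E\ge c\,m^{-2/(d+3)}.$$

The example places about $m^{(d-1)/(d+3)}$ Pareto systems on a lattice in a hyperplane. At this spacing, MCE and MCI call for Pareto weights of the same order.

## 5 THE SCORE LAW FOR EVERY NON-PARETO SYSTEM

Theorem 4.2 allows a bounded number of exceptional systems. We now study when there are none.

### 5.1 A Geometric Criterion

For $\xi\ge0$, call $j$ a *$\xi$-rival* of Pareto system $i$ if some $x$ satisfies

$$I_j(x)\le\mathbb S_j,\qquad x\ge\mu_i,\qquad x-\xi\mathbf 1\in\mathcal N.$$

A $0$-rival is a direct competitor: one of its nearest non-dominated points lies on the part of the frontier formed by $i$. Let $m_i(\xi)$ be the number of $\xi$-rivals of $i$, which is nondecreasing in $\xi$.

Let $\mathbb S_j^i(t)$ be the score of $j$ when $\mu_i$ is replaced by $\mu_i+t\mathbf 1$ in the definition of $\mathcal N$. The next assumption says that worsening an isolated Pareto system helps its rivals to first order.

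**Assumption 4.** *For every $\varrho>0$ there is $\theta>0$, common to all problems under consideration, such that $\mathbb S_j^i(t)\le\mathbb S_j-\theta t+\xi/\theta$ whenever $\Delta_i\ge\varrho$, $\ \xi,t\in(0,\theta]$, and $j$ is a $\xi$-rival of $i$.*

**Lemma 5.1.** *Consider bivariate normal problems with covariance eigenvalues in $[a,b]$ and $\operatorname{diam}\mathcal B\le D$. For each $j$ and each phantom, minimize $I_j$ over the quadrant below the phantom. Suppose there is $\epsilon>0$ such that, whenever the minimum is at most $\mathbb S_j+\epsilon$, each finite constraint has slack or Lagrange multiplier at least $\epsilon$. Then Assumption 4 holds. This hypothesis follows from Assumptions 5–7 of Feldman and Hunter.*

**Theorem 5.2.** *Consider a sequence of problems with $m\to\infty$ that satisfy Assumptions 1–4 with common constants. The Pareto sets may vary arbitrarily. The following are equivalent.*

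- *(a) $\max_{i\in\mathcal P,\,j\in\mathcal P^c}\alpha_j^*/\alpha_i^*\to0$.*
- *(b) For every $\xi>0$, $\min\{m_i(\xi):\Delta_i\ge\xi\}\to\infty$, where $\min\emptyset=\infty$.*

*Either one implies*

- *(c) the SCORE law (1) holds uniformly over $j,j'\in\mathcal P^c$.*

*If every Pareto system has a $0$-rival, then all three statements are equivalent.*

In words, every Pareto system must either be crowded by other Pareto systems or acquire many rivals. No evenness among the numbers of rivals is needed. The assumptions of Feldman and Hunter imply (a), by their Theorems 4.7(7) and 4.12. Hence (b) is a weaker hypothesis than their Assumptions 8 and 9.

Exceptions do occur when (b) fails. Take identity covariances, Pareto means $(0,8)$ and $(8,0)$, one non-Pareto system at $(1,10)$, and all others at $(9,2)$. Lemma 5.1 applies and both Pareto systems have $0$-rivals. The first has only one rival, so (c) fails.

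### 5.2 Randomly Generated Systems

Let system distributions be indexed by $\vartheta$ in a compact metric space. Call the family *continuous* if, for every $\xi>0$,

$$I_{\vartheta'}\le(1+\xi)I_\vartheta+\xi\quad\text{on }\mathbb R^d\tag{6}$$

whenever the distance between $\vartheta$ and $\vartheta'$ is below a threshold depending only on $\xi$.

**Theorem 5.3.** *Draw systems independently from any fixed distribution on a compact continuous family. Suppose that, almost surely, the first $r$ systems satisfy Assumptions 1 and 2 for every $r$, with fixed constants. Then, almost surely, as $r\to\infty$,*

$$\max\{e_j:\mathbb S_j\ge s\}\to0\qquad\text{for every }s>0,$$

*where $\max\emptyset=0$, and (1) holds for every pair of systems that are eventually dominated.*

For example, the theorem covers normal systems whose means lie in a box and have atomless marginal distributions, and whose covariance eigenvalues lie in $[a,b]$. Here (6) follows from the triangle inequality for the Mahalanobis norm. No buffer around the frontier is needed, and systems may enter and leave the Pareto set.

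## 6 CONCLUDING REMARKS

In bounded, separated problems, the average accuracy of the SCORE law does not require a small Pareto set. Its worst-case order is exactly $m^{-2/(d+3)}$ for $d\ge2$. We have not determined the best constant, nor whether the optimality gap in Theorem 4.3 has the best possible order. A criterion for statement (c) of Theorem 5.2 without the nondegeneracy and $0$-rival conditions also remains open.

## APPENDICES

Convexity and Assumption 2 give $I_k(x)\ge\eta|x-\mu_k|/(2b)$ when $|x-\mu_k|\ge\eta$. Hence all sublevel sets of $I_k$ are compact and, with $\bar b:=bD/\eta$,

$$\min\{|x-\mu_k|,D\}^2\le2\bar b\,I_k(x)\qquad\text{for all }x\in\mathbb R^d.\tag{7}$$

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 3.1

By Cramér's theorem [Dembo and Zeitouni 1998, Corollary 6.1.6] and independence, the sample means satisfy a large deviations principle with rate function $\sum_k\alpha_kI_k(x_k)$.

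The constraint of $R_{ii'}$ defines a polyhedron. The constraint of $R_j$ defines a finite union of polyhedra, one for each choice of coordinates $l(i)$ with $x_{j,l(i)}\le x_{i,l(i)}$ for all $i$. Outside all these polyhedra, every non-Pareto estimate is strictly above a Pareto estimate, and no Pareto estimate is weakly below another. By transitivity, there is then no misclassification.

Conversely, suppose all inequalities of one polyhedron hold strictly. Then a Pareto system is dominated, or a non-Pareto system is dominated by no member of $\mathcal P$. In either case there is a misclassification.

Each strict polyhedron contains a point of finite cost: move $x_{i'}$ or $x_j$ to $\underline\mu-\eta\mathbf 1/\sqrt d$ and leave the other systems at their means. By convexity, the infima over the strict and closed polyhedra agree. The large deviations bounds now give the limit.

For positive weights, the infima are attained because sublevel sets are compact. They are positive because the true means are infeasible. If some $\alpha_k=0$, moving system $k$ alone within $\mathcal B$ produces a feasible point for one of the rates, so $z(\alpha)=0$. Finally, $z$ is an infimum of linear functions and hence upper semicontinuous. It therefore attains its maximum. ∎

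### A.2 Proof of Lemma 3.2

(1) Multiplying $w_j$ by $1-\tau$ leaves $R_j$ at least $1-\tau$ times its former value and affects no other rate. Thus $R_j(w^*)>1$ would contradict optimality. Leaving the Pareto systems at their means gives $1=R_j(w^*)\le w_j^*\mathbb S_j$.

(2) Let $i'$ attain $\Delta_i$. One of the coordinatewise minimum and maximum of $\mu_i$ and $\mu_{i'}$ is at distance $\Delta_i$ from $\mu_i$. This point lies in $\mathcal B$ and is comparable with $\mu_{i'}$. Moving $i$ there gives $1\le w_i\Delta_i^2/(2a)$.

(3) For $d=1$ we have $p=1$. Otherwise, take two systems counted by $N(\varrho)$, labeled so that $\mu_{i'd}\le\mu_{id}$. The vector $(\mu_{i'}-\mu_i)^+$ has norm at least $\varrho$ and last coordinate zero. So the projections of the counted means onto the first $d-1$ coordinates are at least $\varrho$ apart. They lie in a ball of radius $D/2$, and comparing volumes gives the bound. ∎

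### A.3 Proof of Lemma 3.3

We use a standard envelope argument. Put $\zeta_i=1$ for $i\in\mathcal L$, $\zeta_i=0$ for other Pareto systems, and $\zeta_j=-\beta_j$. Let $w^\tau=w^*+\tau\zeta$, which is positive for small $\tau>0$. All MCE rates at $w^\tau$ are at least one.

We claim that $R_j(w^\tau)\ge1-o(\tau)$ for every $j$. Otherwise there are $j$, $\epsilon>0$, and a sequence $\tau\downarrow0$ with minimizers $x^\tau$ of cost below $1-\epsilon\tau$. Along a subsequence, $x^\tau\to x$ and $I_k(x_k^\tau)\to\iota_k\ge I_k(x_k)$ for $k\in\mathcal P\cup\{j\}$. The limit $x$ is feasible, so, summing over these $k$,

$$1\le\sum_kw_k^*I_k(x_k)\le\sum_kw_k^*\iota_k\le1 .$$

Thus $x$ is a minimizer for $R_j(w^*)$ and $\iota_k=I_k(x_k)$. Since $x^\tau$ has cost at least one under $w^*$,

$$-\epsilon>\frac{R_j(w^\tau)-1}{\tau}\ge\sum_k\zeta_kI_k(x_k^\tau)\longrightarrow\sum_k\zeta_kI_k(x_k)\ge0,$$

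a contradiction. Therefore

$$1-o(\tau)\le z(w^\tau)\le z^*\sum_{k\in\mathcal S}w_k^\tau=1+\tau z^*\Big(|\mathcal L|-\sum_j\beta_j\Big),$$

and the result follows. ∎

## B PROOF OF LEMMA 4.1

**Part (1).** For each $i$, choose $l(i)$ with $x_{j,l(i)}\le x_{i,l(i)}$. Set $x_i'=\mu_i$ if $i\in\mathcal H$ or $x_{i,l(i)}<\mu_{i,l(i)}$, and set $x_i'=x_i$ otherwise. Define

$$\phi_l:=\min\{x_{il}':l(i)=l\},\qquad \gamma:=(\mu_j-\phi)^+,\qquad v:=(x_j-\phi)^+,$$

with $\min\emptyset=\infty$. Any $x_j'\le\phi$ of finite rate makes $x'$ feasible. Since $\phi\ge\underline\mu$, we have $\mu_j-\gamma\in\mathcal B$ and $|\gamma|\le D$.

If $v_l>0$, the minimum defining $\phi_l$ is attained by some $i\in\mathcal H$, and $v_l\le x_{il}-\mu_{il}$. Different coordinates use different systems. Writing $\hat v=\min\{|v|,D\}$, we obtain from (7)

$$\hat v^2\le\sum_{i\in\mathcal H}\min\{|x_i-\mu_i|,D\}^2\le2\bar bB_{\mathcal H}.$$

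Also $|\gamma|\le|x_j-\mu_j|+|v|$. Together with $|\gamma|\le D$ and (7), this gives $|\gamma|\le\sqrt{2\bar b}\,(\sqrt A+\sqrt{B_{\mathcal H}})$.

If $\gamma=0$, take $x_j'=\mu_j$. If $v=0$, take $x_j'=x_j$. Otherwise put

$$\omega=\frac{\eta|\gamma|}D,\qquad y=\mu_j-\gamma-\omega\frac v{|v|},\qquad \sigma=\frac{|v|}{|v|+\omega},\qquad x_j'=(1-\sigma)x_j+\sigma y.$$

We have $x_j\le\phi+v$, $\ y\le\phi-\omega v/|v|$, and $1-\sigma=\sigma\omega/|v|$. Hence $x_j'\le\phi$.

Because $\omega\le\min\{\eta,|\gamma|\}$, Assumption 2 gives $I_j(y)\le2|\gamma|^2/a$. Because $\omega\le D$, we have $\sigma\le\hat v/\omega$. By convexity,

$$I_j(x_j')\le A+\frac{2D}{a\eta}|\gamma|\hat v\le A+\Gamma\big(\sqrt{AB_{\mathcal H}}+B_{\mathcal H}\big).$$

When $\mathcal H=\mathcal P$, the point $x_j'$ lies in $\mathcal N$, which proves (2).

**Part (2).** Put $\kappa=\Gamma^2w_j/M$. Then

$$w_j\Gamma\sqrt{AB}=\sqrt{(\kappa w_jA)(MB)}\le\kappa w_jA+MB/4,\qquad w_j\Gamma B\le\kappa MB.$$

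By (2), $w_j\mathbb S_j\le(1+\kappa)(w_jA+MB)$. Every feasible point has cost at least $w_jA+MB$. ∎

## C PROOF OF THEOREM 4.2

Put $M=32\Gamma^2/(s\delta)$. Let $\mathcal L=\{i:w_i^*\le M\}$ and $\mathcal H=\mathcal P\setminus\mathcal L$. By Lemma 3.2(2),

$$|\mathcal L|\le N\big(\sqrt{2a/M}\big)=N\big(\sqrt{as\delta}/(4\Gamma)\big).\tag{8}$$

Let $x$ be any minimizer for $R_j(w^*)$. Its cost is one, so $w_j^*A\le1$ and $MB_{\mathcal H}\le1$.

**An error in the law requires the Pareto systems to move.** Since $(1+e_j)A\le\mathbb S_j$, inequality (2) gives $e_jA\le2\Gamma\max\{\sqrt{AB},B\}$. Considering each term of the maximum, we obtain for every $j$

$$B\ge\frac{\psi(e_j)}{4\Gamma^2}A.\tag{9}$$

**The systems in $\mathcal L$ account for at least half of this movement.** Suppose $\mathbb S_j\ge s$ and $e_j\ge\delta$. We show that $B_{\mathcal H}\le B/2$.

*Case 1: $A<\mathbb S_j/2$.* Then $B\ge\mathbb S_j/(16\Gamma^2)$, since otherwise the right side of (2) is less than $(\frac12+\frac14+\frac1{16})\mathbb S_j$. Therefore

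$$B_{\mathcal H}\le\frac1M\le\frac{s}{32\Gamma^2}\le\frac B2.\tag{10}$$

*Case 2: $A\ge\mathbb S_j/2$.* Then $w_j^*\le2/s$, and (9) gives $\sqrt A\le2\Gamma\sqrt B/\delta$. The point $x'$ of Lemma 4.1(1) saves at least $MB_{\mathcal H}$ on the Pareto systems, yet it cannot cost less than $x$. Hence

$$MB_{\mathcal H}\le w_j^*\Gamma\big(\sqrt{AB}+B\big)\le\frac{6\Gamma^2}{s\delta}B\le\frac{MB}2 .$$

**Summation.** In both cases $B_{\mathcal L}\ge\psi(e_j)A/(8\Gamma^2)$. Apply Lemma 3.3 with $\beta_j=\psi(e_j)/(8\Gamma^2)$ for the systems under consideration and $\beta_j=0$ for the others. With (8) and Lemma 3.2(3), this proves (3). Each term of the sum is at least $\delta^2$, which gives the count.

For (4), note that $\psi(e)\ge\delta e$ when $e\ge\delta$. Under Assumption 3,

$$\sum_je_j\le m\delta+C\delta^{-(d+1)/2}.$$

At $\delta=\delta_m$ the right side is $(1+C)m\delta_m$. Finally, $|\log(1+e_j)-\log(1+e_{j'})|\le e_j+e_{j'}$. ∎

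## D PROOFS OF THEOREM 4.3 AND PROPOSITION 4.4

### D.1 Proof of Theorem 4.3

The first inequality holds because $w_j^*\ge1/\mathbb S_j$ and $w^*$ satisfies the MCE constraints. The second is the optimality of $\alpha^*$.

The weights $w^{\mathbb S}$ satisfy the MCE constraints. Lemma 4.1(2) with $M=1/\delta_m$ then gives $z(w^{\mathbb S})\ge(1+\Gamma^2\delta_m/s)^{-1}$. By Lemma 3.2, the number of $i$ with $w_i^{\mathrm E}<1/\delta_m$ is at most

$$N\big(\sqrt{2a\delta_m}\big)\le C\delta_m^{-(d-1)/2}=Cm\delta_m^2 .$$

So $\sum_kw_k^{\mathbb S}\le T_{\mathrm I}+T_{\mathrm E}+Cm\delta_m$. The last inequality follows from $1/z(\alpha^{\mathbb S})=\sum_kw_k^{\mathbb S}/z(w^{\mathbb S})$ and $T_{\mathrm I}\ge m/\bar{\mathbb S}$. ∎

Since $T_{\mathrm I}\le m/s$, we also obtain

$$\sum_{i\in\mathcal P}w_i^*\le\frac1{z^*}-T_{\mathrm I}\le C(T_{\mathrm E}+m\delta_m).\tag{11}$$

### D.2 Proof of Proposition 4.4

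By hypothesis and Lemma 3.2(1), $w^*$ minimizes the total weight subject to the MCI constraints alone. Take $w_j=1/\mathbb S_j$ and $w_i=M:=\sqrt{m/p}$, and multiply all weights by $1+\Gamma^2/(sM)$. The result satisfies the MCI constraints by Lemma 4.1(2), and its total is at most $T_{\mathrm I}+C(\sqrt{mp}+p)$.

Hence $\sum_iw_i^*\le C(\sqrt{mp}+p)$, and at least half of the Pareto systems have $w_i^*\le C(1+\sqrt{m/p})$. Lemma 3.2 gives $p\le C(1+m/p)^{(d-1)/4}$. If $p\ge m$, this says $p\le C$. Otherwise it says $p^{d+3}\le Cm^{d-1}$. ∎

## E PROOF OF THEOREM 4.5

All constants in this appendix depend only on $d$. Here $\Gamma=4$.

### E.1 Construction

Let $L=\lfloor m^{1/(d+3)}\rfloor\ge2$ and

$$\Lambda=\Big\{u/L:\ u\in\mathbb Z^d,\ \sum_lu_l=0\Big\}.$$

The Pareto means are the points of $\Lambda$ with all coordinates at most $3d$, together with a *remote* mean $\mu_0=(-4d^2,4d,\dots,4d)$. These lattice points have coordinates at least $-3d(d-1)$. Thus $p\le CL^{d-1}$, and the means are bounded independently of $m$.

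For every ordered pair of Pareto means, the first exceeds the second by at least $1/L$ in some coordinate. Equal weights $4L^2$ therefore satisfy the MCE constraints, and $T_{\mathrm E}\le CL^{d+1}$.

Call $u/L\in\Lambda$ *central* if $u_1,\dots,u_{d-1}\in\{1,\dots,L\}$. There are $q=L^{d-1}$ central points. For each central $y$, place $\lfloor m/(2q)\rfloor$ non-Pareto systems at $y+\mathbf 1$. Place the remaining systems, at least $m/2$ of them, at $\mu_0+\mathbf 1$. These remote systems have score $1/2$.

### E.2 Scores of the Central Systems

Let $\mathcal N_\infty$ be the set of points with no point of $\Lambda$ strictly below them. It is invariant under translation by $\Lambda$, and

$$x\in\mathcal N_\infty\iff\sum_l\lceil Lx_l\rceil\le d-1.\tag{12}$$

Let $x^0$ be a point of $\mathcal N_\infty$ nearest to $\mathbf 1$. Since $0\in\mathcal N_\infty$ and $\sum_lx_l^0\le d-1$, we have $1/\sqrt d\le|\mathbf 1-x^0|\le\sqrt d$.

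The sets $\mathcal N$ and $\mathcal N_\infty$ agree on $\{x\le3d\mathbf 1\}$. That region contains the ball of radius $\sqrt d$ about each central $y+\mathbf 1$. So every central system has score $\mathbb S=|\mathbf 1-x^0|^2/2\ge1/(2d)$, attained at $y+x^0$. Assumptions 1–3 therefore hold, and (11) gives

$$\sum_iw_i^*\le CL^{d+1}.\tag{13}$$

### E.3 Many Central Systems Have Large Error

Let $F=\{y'\in\Lambda:y'<x^0+\mathbf 1/L\}$. For $y'\in F$, the vector with coordinates $\lceil Lx_l^0\rceil-Ly_l'$ is nonnegative and integral. By (12), its sum is at most $d-1$. Hence $|F|\le d^d$.

Let $W_y$ be the total $w^*$-weight of the Pareto systems with means in $y+F$. By (13), $\sum_{y\text{ central}}W_y\le d^dCL^{d+1}$. Thus at least half of the central points have $W_y\le C_1L^2$, for a constant $C_1\ge1$. Put $t=1/(dC_1L^2)$.

Take such a $y$ and a system $j$ at $y+\mathbf 1$. Move $j$ to $y+x^0+t(\mathbf 1-x^0)$, which is within $t\sqrt d\le1/L$ of $y+x^0$. Every Pareto mean strictly below this point lies in $y+F$. None of them is strictly below $y+x^0$, so raising one coordinate of each by at most $t\sqrt d$ produces a feasible point. Therefore

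$$1\le w_j^*(1-t)^2\mathbb S+\tfrac12W_y\,d\,t^2\le(1+e_j)(1-t)^2+t/2.$$

Since $(1+t)(1-t)^2\le1-t/2$, we get $e_j\ge t$. This holds for at least $(q/2)\lfloor m/(2q)\rfloor\ge m/8$ systems.

### E.4 Many Remote Systems Have Small Error

For a remote $j$, a minimizer for $R_j(w^*)$ has $x_j\le\mu_j$. Otherwise, taking the coordinatewise minimum with $\mu_j$ would lower its cost and preserve feasibility. Thus $x_{j1}\le1-4d^2$, which is below the first coordinate of every lattice Pareto mean. The minimizer consequently leaves all lattice systems at their means.

Inequality (9) and Lemma 3.3 with $\mathcal L=\{0\}$ give $\sum_{j\text{ remote}}\psi(e_j)\le64$. So at most $256/t^2\le CL^4$ remote systems have $e_j>t/2$. Because $m\ge L^{d+3}\ge L^5$, this number is at most $m/4$ for large $m$.

At least $m^2/32$ pairs therefore satisfy

$$\log\frac{1+e_j}{1+e_{j'}}\ge\log\frac{1+t}{1+t/2}\ge\frac t4 .$$

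Hence $\mathcal E\ge t/128\ge c\,m^{-2/(d+3)}$. ∎

## F PROOF OF LEMMA 5.1

Let $\Delta_i\ge\varrho$ and $\xi<\min\{\varrho,1\}$, and let $x$ witness that $j$ is a $\xi$-rival of $i$. Then $x-\xi\mathbf 1\le(g_{\ell+1},h_\ell)$ for some $\ell$. Both coordinates of $\mu_i$ differ by at least $\varrho$ from those of every other Pareto mean. So $x\ge\mu_i$ forces $\ell\in\{i-1,i\}$. By symmetry, take $\ell=i$.

Let $y$ minimize $I_j$ over the quadrant below $(g_{i+1},h_i)$. The gradient of $I_j$ is bounded by a constant near $\{I_j\le\bar{\mathbb S}\}$, so

$$\mathbb S_j\le I_j(y)\le I_j(x-\xi\mathbf 1)\le\mathbb S_j+C\xi.$$

Strong convexity gives $|x-\xi\mathbf 1-y|^2\le2bC\xi$. Since $x_2\ge h_i$, the slack $h_i-y_2$ is at most $\xi+\sqrt{2bC\xi}$. For small $\xi$, the hypothesis therefore forces the multiplier $-\partial_2I_j(y)$ to be at least $\epsilon$.

For $t\le\min\{\varrho,a\epsilon\}$, the point $y+(0,t)$ is strictly above neither $\mu_i+t\mathbf 1$ nor any other Pareto mean. Hence

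$$\mathbb S_j^i(t)\le I_j(y)-\epsilon t+\frac{t^2}{2a}\le\mathbb S_j+C\xi-\frac{\epsilon t}2 .$$

This is Assumption 4 for sufficiently small $\theta$.

For the last assertion, let $\rho_j$ be the correlation of system $j$, and let $U$ and $V$ be the standardized differences between $\mu_j$ and the phantom. Assumption 7 of Feldman and Hunter bounds $|U|$, $|V|$, $|U-\rho_jV|$, and $|V-\rho_jU|$ away from zero. The following identities hold up to positive factors bounded above and below.

- If both constraints bind, their multipliers are $U-\rho_jV$ and $V-\rho_jU$.
- If only the first binds, its multiplier is $U$, and the slack of the second, when finite, is $\rho_jU-V$. The case in which only the second binds is symmetric.

At least one constraint binds, because $\mu_j\notin\mathcal N$. ∎

## G PROOF OF THEOREM 5.2

By (5), statement (a) is equivalent to $\min_iw_i^*\to\infty$.

**(a) implies (c).** Lemma 4.1(2) and $R_j(w^*)=1$ give $e_j\le\Gamma^2w_j^*/\min_iw_i^*$. By (5), this tends to zero uniformly in $j$.

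**(a) implies (b).** By monotonicity, it suffices to take $\xi\le D$. Put $M=\max\{2\Gamma^2/s,\ 8\bar b/\xi^2\}$. By (7), $MI_k(x)<1$ implies $|x-\mu_k|<\xi/2$. Eventually all Pareto weights are at least $M$.

Fix $i$ with $\Delta_i\ge\xi$. Form $w$ from $w^*$ by lowering the weight of $i$ to $M$ and raising the weight of each $\xi$-rival $j$ of $i$ to $\max\{w_j^*,2/\mathbb S_j\}$. We check that $w$ is feasible for Problem $Q$.

- An MCE point involving $i$ with cost below one would move both systems by less than $\xi/2$. This contradicts $\Delta_i\ge\xi$.
- For a $\xi$-rival $j$, Lemma 4.1(2) gives $R_j(w)\ge2/(1+2\Gamma^2/(sM))\ge1$.
- For any other $j$, suppose a feasible $x$ has cost below one. Then $I_j(x_j)\le\mathbb S_j$. Every Pareto system moves by less than $\xi$, so $x_j-\xi\mathbf 1\in\mathcal N$. Since $j$ is not a $\xi$-rival, $x_j\not\ge\mu_i$. Resetting $x_i$ to $\mu_i$ therefore preserves feasibility. The resulting point costs less than one under $w^*$, which is impossible.

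Optimality of $w^*$ now gives $w_i^*\le M+m_i(\xi)/s$, and (b) follows.

**The converse implications.** Suppose (a) fails. Along a subsequence, each problem has a Pareto system $i$ with $w_i^*\le M$, for some fixed $M$. By Lemma 3.2(2), $\Delta_i\ge\varrho:=\sqrt{2a/M}$. Let $\theta$ be given by Assumption 4.

Fix $t\in(0,\min\{\theta,\eta/\sqrt d\}]$ small enough that

$$\delta:=\frac{\theta t}{2\bar{\mathbb S}}-\frac{Mdt^2}{2a}\in(0,1],$$

and put $\xi=\min\{\varrho,\theta,\theta^2t/2\}$. For every $\xi$-rival $j$ of $i$, moving $i$ to $\mu_i+t\mathbf 1$ gives

$$1\le w_j^*\Big(\mathbb S_j-\frac{\theta t}2\Big)+\frac{Mdt^2}{2a}.$$

Since $w_j^*\ge1/\bar{\mathbb S}$, it follows that $e_j\ge\delta$. Theorem 4.2 then bounds $m_i(\xi)$ along the subsequence, so (b) fails.

If $i$ has a $0$-rival, that system has $e_j\ge\delta$, whereas $\min_{j'}e_{j'}\to0$ by (4). So (c) fails as well. ∎

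## H PROOF OF THEOREM 5.3

Fix $s>0$ and $\delta\in(0,1]$.

**Step 1.** There is a constant $c_0>0$ such that every $j$ with $\mathbb S_j\ge s$ has a minimizer for $R_j(w^*)$ with $A\ge c_0$.

To see this, take $\mathcal L=\{i:w_i^*\le32\Gamma^2/s\}$, so that $|\mathcal L|\le C$ by (8). Suppose every minimizer has $A<c_0$, where $c_0\le s/2$. Case 1 of Appendix C does not use the value of $e_j$, and (10) gives $B_{\mathcal L}\ge s/(32\Gamma^2)$. Lemma 3.3, with only $\beta_j$ nonzero, yields $s/(32\Gamma^2c_0)\le C$. This is false for small $c_0$.

**Step 2.** Choose $\xi>0$ so small that

$$\frac{s-\xi}{1+\xi}\ge\frac s2,\qquad\frac{(1+2\delta)(1-\xi/s)}{(1+\xi)(1+\xi+\xi/c_0)}\ge1+\delta.$$

Partition the parameter space into finitely many Borel cells, within each of which (6) holds in both directions. Almost surely, cells of probability zero remain empty, and the number of systems in every other cell tends to infinity.

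Suppose $\mathbb S_j\ge s$ and $e_j\ge2\delta$, and let $j'$ be any system in the cell of $j$. By (6),

$$\inf_{\mathcal N}I_{j'}\ge\frac{\mathbb S_j-\xi}{1+\xi}\ge\frac s2 .$$

Thus $j'$ is non-Pareto and has score at least $s/2$. Use the minimizer from Step 1 as a feasible point for $R_{j'}$, with $j'$ placed at $x_j$. This gives

$$w_j^*A\le w_{j'}^*I_{j'}(x_j)\le w_{j'}^*A\,(1+\xi+\xi/c_0).$$

By the choice of $\xi$, we have $e_{j'}\ge\delta$.

**Step 3.** Theorem 4.2 bounds the number of systems with score at least $s/2$ and error at least $\delta$, independently of $r$. Eventually every occupied cell contains more systems than this bound. From then on, no $j$ has both $\mathbb S_j\ge s$ and $e_j\ge2\delta$. Letting $s$ and $\delta$ range over the positive rationals proves the first assertion.

Adding systems can only shrink $\mathcal N$. Once a system is dominated, its score is therefore positive and nondecreasing in $r$. The first assertion applies to it, and (1) follows. ∎
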